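# Uniform Asymptotic Confidence Sets for Inexact Simulation Models via a Chi-Squared Inequality for Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel score minimization calibrates a stochastic simulation model from output data, even when no parameter reproduces the target system. The usual confidence ellipsoid for the best-fitting parameter needs a unique interior optimum with a nonsingular Hessian. We construct a confidence set whose validity needs no uniqueness, smoothness or identifiability. It rests on a new inequality. If a closed convex set contains the mean of a Gaussian vector with identity covariance, then comparing the squared distance to the set with a chi-squared quantile, at Stein's data-dependent degrees of freedom, gives a valid level-$\alpha$ test. This holds for all convex sets exactly when $\alpha\le 1/2$, and was previously known for polyhedra.

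For a continuous kernel and i.i.d. data, our set has asymptotic coverage uniformly over all simulation models and over any tight, nondegenerate family of targets with uniformly integrable $k(X,X)$. At a regular optimum it is asymptotically the sandwich ellipsoid, if its smoothing parameter tends to zero slowly. With that parameter fixed, it is optimal up to a constant factor in the sample size for smooth identifiable models supported within the target's support, however degenerate the optimum is. Scores are assumed to be evaluated exactly.

## 1 INTRODUCTION

Queueing, inventory and epidemic simulators often have to be fitted to observed outputs, because their inputs are not recorded. They are also usually inexact: no input parameter gives the true output distribution. Calibration then aims at the parameter whose output distribution is closest to the truth.

Su and Klabjan (2025) measure closeness with a kernel score and give a sandwich confidence ellipsoid for this parameter. Their argument needs a unique optimum, a twice differentiable simulator and a positive definite Hessian. Under inexactness, uniqueness and curvature depend on the unknown target. A smooth model can have two nearly tied optima, a flat valley or an optimum on its boundary. Su and Klabjan note that their conditions are hard to verify, and they report zero coverage in their two most inexact two-parameter settings.

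We ask whether one confidence procedure can be valid for every simulation model and still lose nothing when the ellipsoid is justified.

**Notation and Setting.** The data $X_1,\dots,X_m$ are i.i.d. from a target law $P_\star$ on a closed subset of $\mathbb R^d$. A simulation model is a family $\{P_\theta:\theta\in\Theta\}$ indexed by an arbitrary set. A parameter is *optimal* if it minimizes the expected kernel score, or equivalently the maximum mean discrepancy (MMD) from $P_\star$. For real $N>0$, $\chi^2_{1-\alpha}(N)$ is the $(1-\alpha)$-quantile of the chi-squared law with $N$ degrees of freedom. The Hilbert–Schmidt and trace norms are $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$.

**Contribution and Outline.** For each $\theta$ we test whether $\theta$ is globally optimal. This hypothesis is convex in the target, whatever the shape of the model. Section 2 gives four results.

1. A finite-sample chi-squared test for every closed convex hypothesis about a Gaussian mean with known covariance, with the sharp range $\alpha\le1/2$ (Theorem 2.2).
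2. A confidence set with asymptotic coverage uniformly over all models, under tightness, moment and nondegeneracy conditions on the targets (Theorem 2.3).
3. Asymptotic agreement with the sandwich ellipsoid at regular optima, as the smoothing parameter vanishes slowly (Theorem 2.5).
4. For fixed smoothing, an upper bound on the set for every model, and a matching lower bound for smooth identifiable models under a support condition (Theorem 2.7).

Section 3 gives examples and Section 4 concludes. The proofs are in the Supplementary Material.

### 1.1 Literature Review

Minimum MMD estimation was studied by Briol et al. (2019) and Oates (2022), and for time series by Alquier et al. (2026). Their limit theorems, like that of Su and Klabjan (2025), expand the objective around a nondegenerate optimum. The eligibility sets of Bai and Lam (2020) avoid this expansion but require an exact model.

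Park et al. (2023) and Takatsu and Kuchibhotla (2025) obtain validity in irregular problems by splitting the sample and comparing each parameter with a pilot estimate. Their results cover general losses and include nonasymptotic guarantees, but splitting enlarges the sets in regular problems. Tests of the first-order condition, such as empirical likelihood (Owen, 2001), avoid that loss. They require smoothness and cannot tell a global optimum from another stationary point. Our procedure uses neither splitting nor derivatives in $\theta$.

The closest results to Theorem 2.2 are the conditional chi-squared tests of Wollan and Dykstra (1986), Susko (2013), Al Mohamad et al. (2020) and Cox and Shi (2023). These treat polyhedral constraints, with degrees of freedom determined by the active constraints. To our knowledge, the inequality for general convex sets is new. It does not follow by polyhedral approximation: the polyhedral inequality holds at every level, whereas the general one fails above $1/2$.

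We borrow several ingredients. The divergence formula for degrees of freedom is due to Stein (1981); see Meyer and Woodroofe (2000) and Kato (2009) for convex projections. Integration along normal rays is the tube method, used for cones by Takemura and Kuriki (1997). Convexity of the set of laws sharing an optimal action is classical (see Gneiting, 2011). Our statistic is a smoothed Euclidean likelihood ratio (Owen, 2001), and we spend a small part of the level on a preliminary check, as in Berger and Boos (1994).

## 2 METHODOLOGY

### 2.1 Setting and Formal Model

**Kernel Score.** Let $k$ be a continuous positive semidefinite kernel, with separable reproducing kernel Hilbert space $\mathcal H$ and feature map $\Phi(x)=k(x,\cdot)$. Write
$$\mu_\theta=\mathbb E_{P_\theta}\Phi,\qquad \mu_\star=\mathbb E_{P_\star}\Phi,\qquad \widehat\mu=\frac1m\sum_{i=1}^m\Phi(X_i).$$
Our only standing requirement on a model is that each $\mu_\theta$ exists. Up to terms free of $\theta$, the expected and empirical kernel scores are $\|\mu_\theta-\mu_\star\|^2$ and $\|\mu_\theta-\widehat\mu\|^2$. Let $\Sigma$ be the covariance operator of $\Phi(X)$.

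**Assumption 2.1.** The target belongs to a family $\mathcal P$ such that:

1. $\mathcal P$ is tight;
2. $k(X,X)$ is uniformly integrable over $\mathcal P$;
3. $\inf_{\mathcal P}\operatorname{tr}\Sigma>0$.

For a single target this says only that $0<\operatorname{tr}\Sigma<\infty$. The energy score with exponent $\beta\in(0,2)$ is included through $k(x,y)=\frac12(\|x\|^\beta+\|y\|^\beta-\|x-y\|^\beta)$.

**Optimality Cells.** A parameter $\theta$ is optimal if and only if $\mu_\star$ belongs to
$$K_\theta=\{\nu\in\mathcal H:\ \|\nu-\mu_\theta\|^2\le\|\nu-\mu_{\theta'}\|^2\ \text{for all }\theta'\in\Theta\}.$$
Each inequality is affine in $\nu$, so $K_\theta$ is closed and convex. It contains $\mu_\theta$. With a continuum of competitors $\theta'$, its boundary can be curved.

### 2.2 New Result on Convex Hypotheses

Let $K\subset\mathbb R^D$ be nonempty, closed and convex, with metric projection $\Pi$. Define
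$$T(y)=\|y-\Pi(y)\|^2,\qquad \operatorname{df}(y)=D-\operatorname{div}\Pi(y).$$
The map $\Pi$ is Lipschitz, so $\operatorname{df}$ exists almost everywhere. Outside $K$ it lies in $[1,D]$, and it need not be an integer.

**Theorem 2.2 (Chi-Squared Inequality).** *Let $Y\sim\mathcal N(\mu,I_D)$ with $\mu\in K$. For every $\alpha\in(0,1/2]$,*
$$\Pr\left(Y\notin K,\ T(Y)>\chi^2_{1-\alpha}(\operatorname{df}(Y))\right)\le\alpha. \tag{1}$$
*Equality holds for proper affine subspaces. For every $\alpha\in(1/2,1)$, the inequality fails for some $D$, $K$ and $\mu\in K$.*

See Sections A.2 and A.3 for the proof. A known nonsingular covariance is handled by whitening. Thus, for Gaussian data, inverting (1) gives a finite-sample confidence set for the nearest point of an arbitrary set to the mean, with no tuning parameter.

The degrees of freedom are explicit for smooth sets. Suppose $K=\{F\le\ell\}$, where $F$ is smooth and convex and $\inf F<\ell$. For $y\notin K$, put $x=\Pi(y)$ and let $P$ project onto the orthogonal complement of $\nabla F(x)$. Differentiating $y=x+\sqrt T\,\nabla F(x)/\|\nabla F(x)\|$ gives the known formula
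$$\operatorname{df}=1+\operatorname{tr}\left[B(I+B)^{-1}\right],\qquad B=\frac{\sqrt T}{\|\nabla F(x)\|}\,P\,\nabla^2F(x)\,P. \tag{2}$$

### 2.3 New Confidence Set Procedure and Analyses

Actual data are only approximately Gaussian, and $\operatorname{df}$ is discontinuous in both $y$ and $K$. We therefore replace each cell by a slightly larger smooth convex set. The smoothed set is curved even when the cell is polyhedral, so Theorem 2.2 is needed in its general form.

For $u\in\mathbb R^m$, define the reweighted sample embedding and a scale by
$$\widehat\mu(u)=\widehat\mu+\frac1m\sum_{i=1}^m u_i\,(\Phi(X_i)-\widehat\mu),\qquad s^2=\frac1m\sum_{i=1}^m\|\Phi(X_i)-\widehat\mu\|^2.$$
Given a smoothing parameter $\sigma>0$, let
$$F_\theta(u)=\sqrt m\ \mathbb E_\zeta\operatorname{dist}\big(\widehat\mu(u+\sigma\zeta),K_\theta\big),\qquad \zeta\sim\mathcal N(0,I_m).$$
This is a smooth convex function of $u$. Our statistic is the squared size of the smallest reweighting that makes $\theta$ nearly optimal.

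> **Algorithm 1: Membership of $\theta$ in $\operatorname{CS}_m$**
>
> **Input:** the data, a level $\alpha\in(0,1/2]$ and $\sigma\in(0,\alpha]$.
>
> 1. Exclude $\theta$ if $\sqrt m\operatorname{dist}(\widehat\mu,K_\theta)>s/\sigma$.
> 2. Exclude $\theta$ if $\inf F_\theta\ge2\sigma s$.
> 3. Let $\widehat u$ minimize $\|u\|^2$ subject to $F_\theta(u)\le2\sigma s$, and put $T=\|\widehat u\|^2$. Include $\theta$ if $T=0$.
> 4. Otherwise compute $\operatorname{df}$ from (2), with $F=F_\theta$ and $x=\widehat u$. Include $\theta$ if and only if $T\le\chi^2_{1-\alpha+\sigma^2}(\operatorname{df})$.

**Theorem 2.3 (Uniform Coverage).** *Under Assumption 2.1 there is a sequence $\bar\sigma_m\to0$, depending only on $k$, $\mathcal P$ and $\alpha$, such that*
$$\liminf_{m\to\infty}\ \inf\ \Pr(\theta_\star\in\operatorname{CS}_m)\ge1-\alpha.$$
*The inner infimum is over all simulation models, all $P_\star\in\mathcal P$, all optimal parameters $\theta_\star$ and all $\sigma\in[\bar\sigma_m,\alpha]$.*

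See Section A.4 for the proof. Every fixed $\sigma\in(0,\alpha]$ is allowed. The model may be discontinuous or infinite-dimensional, and it may change with $m$. If several parameters are optimal, the guarantee applies to each separately.

The proof uses only that $K_\theta$ is a closed convex set containing $\mu_\star$. Coverage is therefore preserved if some of its defining inequalities are dropped or relaxed, independently of the data.

We next compare the set with the sandwich ellipsoid.

**Assumption 2.4 (Regular Optimum).** We have $\operatorname{tr}\Sigma<\infty$. There is a $C^2$ map $\gamma$ from a neighborhood of $0\in\mathbb R^q$ into $\mathcal H$, with $q\ge1$ and derivative $J_t$, such that:

1. the function $t\mapsto\|\gamma(t)-\mu_\star\|^2$ has zero gradient and a positive definite Hessian $H$ at $0$;
2. $V=4J_0^*\Sigma J_0$ is positive definite;
3. for all $\nu$ near $\mu_\star$, the unique nearest point to $\nu$ in $\{\mu_\theta\}$ is $\gamma(t(\nu))$, where $t(\nu)$ is the local minimizer of $\|\gamma(t)-\nu\|^2$ near $0$.

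In the classical case, $\Theta\subset\mathbb R^p$ is compact, $\theta\mapsto\mu_\theta$ is continuous and is $C^2$ near a unique interior optimum, and $H$ and $V$ are positive definite. The assumption then holds with $\gamma(t)=\mu_{\theta_\star+t}$. It also allows $q<p$, as with redundant parameters or an optimum that stays on a boundary face.

With $\widehat t=t(\widehat\mu)$, the sandwich ellipsoid is
$$\mathcal E_m(c)=\left\{\theta:\ \mu_\theta=\gamma(t)\text{ for some }t\text{ with }m\,(t-\widehat t)^\top HV^{-1}H\,(t-\widehat t)\le c\right\}.$$

**Theorem 2.5 (No Loss at Regular Optima).** *Suppose Assumption 2.4 holds, and put $c_\alpha=\chi^2_{1-\alpha}(q)$. For every $\varepsilon\in(0,1)$ there is $\sigma_0>0$ such that, if $1/\log m\le\sigma_m\le\sigma_0$ for all large $m$, then*
$$\Pr\Big(\mathcal E_m((1-\varepsilon)c_\alpha)\subset\operatorname{CS}_m\subset\mathcal E_m((1+\varepsilon)c_\alpha)\Big)\to1.$$

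See Section A.5 for the proof. With $\sigma_m=\max(\bar\sigma_m,1/\log m)$, one procedure is uniformly valid over all models and is asymptotically the sandwich ellipsoid at every regular optimum. It is not told $\gamma$, $q$, $H$ or $V$.

To measure the size of the set at other optima, define
$$\Theta(\delta)=\{\theta:\operatorname{dist}(\mu_\star,K_\theta)\le\delta\}.$$
These are the parameters that become exactly optimal when the target embedding moves by at most $\delta$.

**Assumption 2.6 (Smooth Identifiable Model).** The set $\Theta$ is a compact subset of an open set $O\subset\mathbb R^p$. The model extends to $O$, where $\theta\mapsto\mu_\theta$ is $C^2$ and injective, with injective derivative. Every $P_\theta$, $\theta\in O$, is supported within the support of $P_\star$.

This assumption permits multiple optima, boundary optima and singular Hessians.

**Theorem 2.7 (Optimal Size).** *Fix a target with $0<\operatorname{tr}\Sigma<\infty$, a value $\sigma\in(0,\alpha]$ and $\varepsilon>0$.*

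1. *For every model and every $m$, with probability at least $1-\varepsilon$,*
$$\operatorname{CS}_m\subset\Theta(C/\sqrt m),\qquad C=(1+1/\sigma)\sqrt{2\operatorname{tr}\Sigma/\varepsilon}.$$
2. *Under Assumption 2.6 there is $c>0$ with the following property. Let $\mathcal C_m$ be any confidence procedure with asymptotic coverage at least $1-\alpha$, uniformly over the targets $(1+g)P_\star$ with $\mathbb E_{P_\star}g=0$ and $\|g\|_\infty\le1/2$, and over their optimal parameters. Then*
$$\liminf_{m\to\infty}\ \inf_{\theta\in\Theta(c/\sqrt m)}\Pr\nolimits_{P_\star}(\theta\in\mathcal C_m)\ge1-\alpha-\varepsilon.$$

See Section A.6 for the proof. With high probability, our set retains only parameters that no uniformly valid procedure could reliably exclude from a fixed fraction of the sample. The fraction depends on $k$, the model, the target, $\sigma$ and $\varepsilon$, but not on $m$.

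## 3 EXAMPLES

**A Flat Valley.** Let the model be a circle centered at the origin of $\mathbb R^2$, and observe $Y\sim\mathcal N(\mu,I_2)$. The cell of an angle $\theta$ is the ray in direction $\theta$. Write $(Y_\parallel,Y_\perp)$ for the coordinates along and across this ray. The test (1) uses $Y_\perp^2$ with one degree of freedom if $Y_\parallel>0$, and $\|Y\|^2$ with two otherwise.

As $\mu\to0$ along the ray, its coverage tends to exactly $1-\alpha$. The nominal 95% plug-in sandwich interval has half-width $1.96/\|Y\|$. Its coverage tends to $\mathbb E\min\{1,1.96/(\pi\|Y\|)\}\approx0.59$, although the optimum is unique for every $\mu\ne0$.

**G/G/1 Queues.** Su and Klabjan (2025) calibrate the service and arrival rates $\theta_1,\theta_2$ of a queue with gamma inputs, using average waiting times over finitely many customers. By Lindley's recursion, the output is piecewise linear in $(1/\theta_1,1/\theta_2)$. So is the simulated energy score $\widehat L$ with $\beta=1$.

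The pathwise Hessian is therefore almost surely diagonal, with entries $-2\partial_j\widehat L/\theta_j$. Its expectation vanishes at an interior optimum. Hence positive definiteness of the expected pathwise Hessian, which their theorem assumes, fails for this score.

Theorem 2.3 applies to these models with both the energy score and a Gaussian kernel of fixed bandwidth. Differentiating the gamma densities under the integral shows that $\theta\mapsto\mu_\theta$ is smooth. On a compact set of positive rates, Theorem 2.5 therefore applies whenever the optimum is unique and interior and the true matrices $H$ and $V$ are positive definite.

## 4 CONCLUSION

Global optimality of a simulation parameter is a convex hypothesis about the target. For a Gaussian mean with known covariance, every closed convex hypothesis has a valid chi-squared test with Stein's degrees of freedom, at levels up to $1/2$. Under Assumption 2.1, this yields asymptotic confidence sets for arbitrary inexact models, with no first-order loss at regular optima when the smoothing vanishes slowly.

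Three limitations remain. The coverage proof uses compactness, so it gives neither a convergence rate nor an explicit $\bar\sigma_m$. The constant in Theorem 2.7 grows as $\sigma\to0$. Finally, we treat the embeddings $\mu_\theta$ as known and give no computational bound or simulation study. Step 3 of Algorithm 1 is convex, but checking membership in $K_\theta$ is itself a global calibration problem.

## A SUPPLEMENTARY MATERIAL

### A.1 Known Results

**Convex projections** (see Schneider, 2014). Let $K\subsetneq\mathbb R^D$ be nonempty, closed and convex. The map $I-\Pi$ is monotone and 1-Lipschitz, and $\langle y-\Pi(y),\Pi(y)-\mu\rangle\ge0$ for $\mu\in K$. The projection is constant along each outward normal ray. The set $M=\{z:\operatorname{dist}(z,K)=1\}$ is a $C^{1,1}$ hypersurface with unit normal $n(z)=z-\Pi(z)$. The derivative of $n$ along $M$ exists and is symmetric at almost every point of $M$.

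**Hilbert space limits.** A tight family of laws on a separable Hilbert space with uniformly integrable squared norms is relatively compact in the quadratic Wasserstein distance. We also use the central limit theorem for square-integrable i.i.d. vectors in such a space, and the law of large numbers in separable Banach spaces.

**Square roots** (Powers and Størmer, 1970). Positive trace-class operators satisfy $\|A^{1/2}-B^{1/2}\|_{\rm HS}^2\le\|A-B\|_1$.

### A.2 A One-Dimensional Inequality

**Lemma A.1.** *Let $\pi_1,\dots,\pi_j\in[0,1]$, $N=1+\sum_i\pi_i$, $\alpha\in(0,1/2]$ and $c=\chi^2_{1-\alpha}(N)$. The probability density on $(0,\infty)$ proportional to*
$$e^{-cx^2/2}\prod_i(1-\pi_i+\pi_ix)$$
*gives mass at most $\alpha$ to $(1,\infty)$.*

*Proof.* Let $\xi$ have density proportional to $x^{N-1}e^{-cx^2/2}$. Then $c\xi^2$ is chi-squared with $N$ degrees of freedom, so $\Pr(\xi>1)=\alpha$. Put
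$$w(x)=\prod_i(1-\pi_i+\pi_ix)\,x^{-\pi_i}.$$
The lemma is equivalent to
$$\mathbb E[w(\xi)\mid\xi>1]\le\mathbb E[w(\xi)\mid\xi<1]. \tag{3}$$

We pair the two sides of $1$ by
$$x_\pm(h)=h\coth h\pm h,\qquad h>0.$$
The function $x_+$ increases from $1$ to $\infty$, and $x_-$ decreases from $1$ to $0$. They satisfy
$$x_+-x_-=\log(x_+/x_-)=2h. \tag{4}$$

*Step 1: $w(x_+)\le w(x_-)$.* For $\pi\in[0,1]$, let
$$G(\pi)=\log\frac{1-\pi+\pi x_+}{1-\pi+\pi x_-}-2h\pi.$$
By (4), $G(0)=G(1)=0$ and $G'=2h(1/Q-1)$, where
$$Q(\pi)=(1-\pi+\pi x_+)(1-\pi+\pi x_-).$$
The quadratic $Q$ is concave and $Q(0)=1$. Hence $G$ first decreases and then increases, so $G\le0$. Summing over the $\pi_i$ proves the claim.

*Step 2: a monotone function.* Put $\Lambda(h)=\coth h-1/h\in(0,1)$ and $g=\operatorname{artanh}\Lambda$. Then
$$0<\Lambda'=1-\Lambda^2-\frac{2\Lambda}{h},\qquad g'=\frac{\Lambda'}{1-\Lambda^2}=1-\frac{\sinh 2g}{h}.$$
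Since $\sinh2g\ge2g$, we have $(h^2g)'\le h^2$. Therefore $\Lambda\le g\le h/3$. Using $g'\ge\Lambda'$,
$$g-hg'\le\frac h3-h+h\Lambda^2+2\Lambda\le h\Lambda^2\le\frac{h^2\Lambda}{3}.$$
Thus $(g/h)'\ge-\Lambda/3$, while $(h\Lambda)'\ge\Lambda$.

Moreover $c>1/3$. Indeed $N\ge1$, and a standard normal variable has square at most $1/3$ with probability at most $2/\sqrt{6\pi}<1/2$. It follows that
$$c\,h\Lambda(h)+g(h)/h\quad\text{is strictly increasing.} \tag{5}$$

*Step 3: stochastic ordering.* Define $h_+$ by $\xi=x_+(h_+)$ conditionally on $\xi>1$, and $h_-$ by $\xi=x_-(h_-)$ conditionally on $\xi<1$. Differentiating the first equality in (4) gives
$$\frac{|x_+'|}{|x_-'|}=\frac{x_+}{x_-}\cdot\frac{1-x_-}{x_+-1}=e^{2h}\,\frac{1-\Lambda}{1+\Lambda}=e^{2h-2g}.$$
Also $(x_+^2-x_-^2)/2=2h(1+h\Lambda)$. The ratio $R$ of the density of $h_+$ to that of $h_-$ therefore satisfies
$$\frac{\log R(h)}{2h}=\frac1{2h}\log\frac{1-\alpha}{\alpha}+N-c-\left(c\,h\Lambda+\frac gh\right).$$
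By (5) and $\alpha\le1/2$, the right side is strictly decreasing. The two probability densities thus cross once, with that of $h_+$ larger first. Hence $h_+$ is stochastically smaller than $h_-$.

Finally, $w$ is nondecreasing on $[1,\infty)$. Together with Step 1, this gives
$$\mathbb E\,w(x_+(h_+))\le\mathbb E\,w(x_+(h_-))\le\mathbb E\,w(x_-(h_-)),$$
which is (3). ∎

### A.3 Proof of Theorem 2.2

The case $K=\mathbb R^D$ is trivial. Otherwise take $M$ and $n$ from Section A.1. The map
$$\Psi(z,r)=\Pi(z)+r\,n(z)=z+(r-1)n(z)$$
is a locally bi-Lipschitz bijection from $M\times(0,\infty)$ onto $\mathbb R^D\setminus K$.

For almost every $z$, the derivative of $n$ along $M$ has eigenvalues $p_1,\dots,p_{D-1}\in[0,1]$. The Jacobian of $\Psi$ is then
$$J_z(r)=\prod_i(1-p_i+p_ir).$$
Since $(I-\Pi)(\Psi(z,r))=r\,n(z)$, the chain rule gives, at $\Psi(z,r)$,
$$T=r^2,\qquad \operatorname{df}=N_z(r):=1+\sum_i\frac{p_ir}{1-p_i+p_ir}.$$

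Write $Y=\Psi(z,r)$ on $\{Y\notin K\}$. By the area formula, the conditional density of $r$ given $z$ is proportional to
$$J_z(r)\,e^{-r^2/2-ar},\qquad a=\langle n(z),\Pi(z)-\mu\rangle\ge0.$$

Let $r_0$ be the infimum of the $r$ with $r^2>\chi^2_{1-\alpha}(N_z(r))$. Since $N_z$ is continuous with values in $[1,D]$, we have $0<r_0<\infty$ and $r_0^2=\chi^2_{1-\alpha}(N_z(r_0))$.

The conditional rejection probability is at most $\Pr(r>r_0\mid z)$. Removing the decreasing factor $e^{-ar}$ can only increase this tail probability. Now substitute $r=r_0x$ and set $\pi_i=p_ir_0/(1-p_i+p_ir_0)$. Then
$$\frac{J_z(r_0x)}{J_z(r_0)}=\prod_i(1-\pi_i+\pi_ix),\qquad N_z(r_0)=1+\sum_i\pi_i.$$
Lemma A.1, with $c=r_0^2$, bounds the tail by $\alpha$. Integrating over $z$ proves (1).

For a proper affine subspace, $\operatorname{df}$ is its codimension and $T$ has exactly the corresponding chi-squared law.

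For sharpness, take $K=\{(y_0,y)\in\mathbb R^{1+j}:\|y\|\le y_0\}$ and $\mu=0$. Put $\rho=\|y\|$. On the event $\rho>|y_0|$, whose probability tends to one as $j\to\infty$,
$$T=\frac{(\rho-y_0)^2}{2},\qquad \operatorname{df}=\frac{j+1}{2}-\frac{(j-1)y_0}{2\rho}.$$
Consequently
$$\frac{T-\operatorname{df}}{\sqrt{2\operatorname{df}}}=\frac{\rho^2-j}{2\sqrt j}-\frac{y_0}{2}+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,3/4).$$
The rejection probability tends to $\Pr(\mathcal N(0,1)>2z_{1-\alpha}/\sqrt3)$, where $z_{1-\alpha}$ is the standard normal quantile. For $\alpha>1/2$ this quantile is negative, so the limit exceeds $\alpha$. ∎

### A.4 Proof of Theorem 2.3

We first show that smoothing makes the statistic and its degrees of freedom continuous.

Fix an orthonormal basis $(e_j)$ of $\mathcal H$ and i.i.d. standard normal variables $\zeta_j$. For a Hilbert–Schmidt operator $S$, write $S\zeta=\sum_j\zeta_jSe_j$. Consider tuples $\omega=(f,y,S,\sigma)$, where $f:\mathcal H\to\mathbb R$ is convex and 1-Lipschitz, $y\in\mathcal H$ and $\sigma>0$. Put
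$$W(u)=f(y+Su+\sigma S\zeta),\qquad F(u)=\mathbb E\,W(u),\qquad \ell=2\sigma\|S\|_{\rm HS}.$$

Call $\omega$ *feasible* if $\inf F<\ell$. In that case let $\widehat u$ be the point of least norm in $\{F\le\ell\}$, and put $T=\|\widehat u\|^2$. If $T>0$, define $\operatorname{df}$ by (2) with $x=\widehat u$. It is finite by (7) below.

**Lemma A.2.** *Suppose $f_n\to f$ pointwise, $y_n\to y$, $\|S_n-S\|_{\rm HS}\to0$ and $\sigma_n\to\sigma>0$. If $\omega$ is feasible, then $\omega_n$ is eventually feasible and $T_n\to T$. If also $T>0$, then $\operatorname{df}_n\to\operatorname{df}$.*

*Proof.* The Gaussian shift formula shows that $F$ is smooth, with
$$\partial_jF=\sigma^{-1}\mathbb E[W\zeta_j],\qquad \partial_i\partial_jF=\sigma^{-2}\mathbb E[W(\zeta_i\zeta_j-\delta_{ij})].$$
By Bessel's inequality,
$$\|\nabla F\|\le\sigma^{-1}\|W\|_{L^2},\qquad \|\nabla^2F\|_{\rm HS}\le\sqrt2\,\sigma^{-2}\|W\|_{L^2}. \tag{6}$$
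The formulas are linear in $W$, so these bounds also apply to differences.

For a finite index set $I$, Gaussian integration by parts and the Lipschitz property give
$$0\le\sum_{j\in I}\partial_j^2F=\frac1\sigma\,\mathbb E\sum_{j\in I}\zeta_j\,\partial_{u_j}W\le\frac1\sigma\,\mathbb E\Big\|\sum_{j\in I}\zeta_jSe_j\Big\|\le\frac1\sigma\Big(\sum_{j\in I}\|Se_j\|^2\Big)^{1/2}. \tag{7}$$

Suppose $u_n\to u$ weakly. Since $S$ is compact, $S_nu_n\to Su$ in norm. The Lipschitz bound and dominated convergence then give $W_n(u_n)\to W(u)$ in $L^2$. Hence the values $F_n(u_n)$ converge. By (6), the gradients converge in norm and the Hessians converge in Hilbert–Schmidt norm. By (7), the diagonal tails of the Hessians are uniformly small, so their traces converge too.

Every $u$ with $F(u)<\ell$ eventually satisfies $F_n(u)<\ell_n$. Such points approximate $\widehat u$, by convexity. Thus $\omega_n$ is eventually feasible and $\limsup\|\widehat u_n\|\le\|\widehat u\|$. Every weak limit point of $\widehat u_n$ lies in $\{F\le\ell\}$, so it equals $\widehat u$. It follows that $\widehat u_n\to\widehat u$ in norm.

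If $T>0$, then $F(\widehat u)=\ell>\inf F$, so $\nabla F(\widehat u)\ne0$. The operators in (2) therefore satisfy $\|B_n-B\|_{\rm HS}\to0$ and $\operatorname{tr}B_n\to\operatorname{tr}B$. The identity
$$\operatorname{tr}[B(I+B)^{-1}]=\operatorname{tr}B-\langle B,B(I+B)^{-1}\rangle_{\rm HS}$$
gives $\operatorname{df}_n\to\operatorname{df}$. ∎

*Reduction to a Gaussian limit.* Fix $\sigma_1\in(0,\alpha]$. Take any sequence of targets $P_m\in\mathcal P$ with embeddings $\mu_m$, closed convex sets $K_m\ni\mu_m$, and values $\sigma_m\in[\sigma_1,\alpha]$. Define
$$f_m(y)=\sqrt m\operatorname{dist}(\mu_m+y/\sqrt m,K_m),\qquad Z_m=\sqrt m(\widehat\mu-\mu_m),\qquad S_m=\widehat\Sigma^{1/2},$$
where $\widehat\Sigma$ is the sample covariance operator. Each $f_m$ is convex and 1-Lipschitz, with $f_m(0)=0$.

By polar decomposition, the map $u\mapsto\sqrt m(\widehat\mu(u)-\widehat\mu)$ is $S_m$ composed with a partial isometry. Directions in its kernel affect neither $T$ nor $\operatorname{df}$. Also $s=\|S_m\|_{\rm HS}$. Steps 2–4 of Algorithm 1 therefore use exactly the quantities attached to $(f_m,Z_m,S_m,\sigma_m)$.

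Every subsequence has a further subsequence along which:

- $\sigma_m\to\sigma$;
- $f_m\to f$ pointwise, by separability and the common Lipschitz bound;
- the law of $\Phi(X)$ converges in quadratic Wasserstein distance to a law with covariance $\Sigma_\infty\ne0$.

Couple the observations with i.i.d. draws from the limit law, with mean squared difference tending to zero. The central limit theorem gives $Z_m\xrightarrow{d}Z\sim\mathcal N(0,\Sigma_\infty)$. The law of large numbers in trace norm, together with
$$\|a\otimes a-b\otimes b\|_1\le\|a-b\|(\|a\|+\|b\|),$$
gives $\|\widehat\Sigma-\Sigma_\infty\|_1\to0$ in probability. Hence $S_m\to S=\Sigma_\infty^{1/2}$ in Hilbert–Schmidt norm, in probability. By Skorokhod representation, we may assume that $(Z_m,S_m)\to(Z,S)$ almost surely.

The tuple $(f,Z,S,\sigma)$ is almost surely feasible. Indeed, $Z$ lies in the closure of the range of $S$, so
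$$\inf F\le\mathbb E f(\sigma S\zeta)\le\sigma\|S\|_{\rm HS}<\ell.$$
Let $(T,\operatorname{df})$ be the quantities attached to this tuple.

*Validity in the limit.* Write $Z=S\eta$, where $\eta$ is an independent copy of $\zeta$. Let $S^{(D)}$ be $S$ composed with the projection onto $e_1,\dots,e_D$. For large $D$, the quantities attached to $(f,S^{(D)}\eta,S^{(D)},\sigma)$ are those of Theorem 2.2 for the vector $(\eta_1,\dots,\eta_D)$ and the set
$$\left\{v\in\mathbb R^D:\ \mathbb Ef(S^{(D)}v+\sigma S^{(D)}\zeta)\le2\sigma\|S^{(D)}\|_{\rm HS}\right\}.$$
This set is nonrandom, closed and convex, and it contains $0$. Let $D$ increase to $\dim\mathcal H$. Theorem 2.2, Lemma A.2 and Fatou's lemma give
$$\Pr\left(T>0,\ T>\chi^2_{1-a}(\operatorname{df})\right)\le a\qquad\text{for all }a\in(0,1/2]. \tag{8}$$

*Conclusion.* All critical values in Step 4 exceed $1/3$. By Lemma A.2, the upper limit of the probability of exclusion in Steps 2–4 is at most
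$$\Pr\left(T>0,\ T\ge\chi^2_{1-\alpha+\sigma^2}(\operatorname{df})\right)\le\alpha-\sigma^2.$$
The last inequality follows from (8) on letting $a\downarrow\alpha-\sigma^2$.

Step 1 excludes only if $\|Z_m\|>s/\sigma_m$. The upper limit of this probability is at most $\Pr(\|Z\|\ge\|S\|_{\rm HS}/\sigma)\le\sigma^2$.

The sequences were arbitrary, so the worst-case exclusion probability over $\sigma\in[\sigma_1,\alpha]$ has upper limit at most $\alpha$. Choose increasing integers $m_j$ such that, for $m\ge m_j$, this probability is at most $\alpha+1/j$ when $\sigma_1=\alpha/j$. Set $\bar\sigma_m=\alpha/j$ for $m_j\le m<m_{j+1}$. ∎

### A.5 Proof of Theorem 2.5

We work on events, of probability tending to one, on which $\|\widehat\mu-\mu_\star\|\le(\log m)/\sqrt m$ and $\|\widehat\Sigma-\Sigma\|_1=o(1)$. Positive constants $c,C$ and error terms below are uniform in $\theta$ and in $\sigma\in[1/\log m,\alpha]$.

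*Step 1: the cells are locally affine.* By Assumption 2.4 and the implicit function theorem, $t(\nu)$ is $C^1$ near $\mu_\star$. It is the only solution near $0$ of $J_t^*(\gamma(t)-\nu)=0$. The map $\gamma$ is locally injective because $V$ is nonsingular.

We need only consider $\theta$ that pass Step 1 of Algorithm 1 or belong to $\mathcal E_m(c_\alpha)$. In either case, $\mu_\theta=\gamma(t)$ with $\|t\|\le C(\log m)/\sqrt m$.

Let $P_t$ project onto the range of $J_t$. In a fixed ball around $\mu_\star$, the cell $K_\theta$ coincides with $\{\nu:P_t(\nu-\gamma(t))=0\}$. This affine space passes within $o(1)$ of $\mu_\star$. On a smaller fixed ball, therefore,
$$\operatorname{dist}(\nu,K_\theta)=\|P_t(\nu-\gamma(t))\|. \tag{9}$$

Define
$$y=\sqrt m\,P_t(\widehat\mu-\gamma(t)),\qquad Au=\sqrt m\,P_t(\widehat\mu(u)-\widehat\mu).$$
Since $AA^*=P_t\widehat\Sigma P_t$, the map $A$ has exactly $q$ nonzero singular values, all in $[c,C]$. Let $u_0$ be the least-norm solution of $y+Au=0$. With $b=2J_t^*(\gamma(t)-\widehat\mu)$,
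$$\|u_0\|^2=m\,b^\top(4J_t^*\widehat\Sigma J_t)^{-1}b.$$
The vector $b$ is the gradient of the empirical score, so $b=(H+o(1))(t-\widehat t)$. Thus
$$\|u_0\|^2=(1+o(1))\,m\,(t-\widehat t)^\top HV^{-1}H\,(t-\widehat t). \tag{10}$$
In particular, $\|u_0\|\le C\log m$.

*Step 2: the statistic.* Put
$$G(v)=\mathbb E\|A(v+\zeta)\|,\qquad \widetilde G(v)=\sigma^{-1}F_\theta(u_0+\sigma v).$$
Suppose $\|u_0+\sigma v\|\le\|u_0\|$. By (9), the integrands defining $G$ and $\widetilde G$ agree unless the Gaussian vector $\Xi=\sqrt m(\widehat\mu(\zeta)-\widehat\mu)$ has norm at least $c\sqrt m$. Both integrands are at most $(C\log m+\|\Xi\|)/\sigma$, and every moment of $\|\Xi\|$ is bounded. Their $L^2$ distance is therefore $O(m^{-3})$.

By (6), the values, gradients and Hessians of $G$ and $\widetilde G$ at $v$ differ by $O(m^{-2})$. For the Hessians this holds in trace norm, since the dimension is $m$.

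The function $G$ depends only on the component $v_1$ of $v$ in the row space of $A$. It satisfies $G(0)\le s$ and $G(v)\ge\|Av\|\ge c\|v_1\|$. Hence $\widetilde G(0)<2s$, and Step 2 of Algorithm 1 does not exclude $\theta$.

Write $\widehat u=u_0+\sigma\widehat v$. Then $\|\widehat u\|\le\|u_0\|$, and $\widetilde G(\widehat v)\le2s$ gives $\|\widehat v_1\|\le C$. Since $u_0$ lies in the row space,
$$\|u_0\|-C\sigma\le\sqrt T\le\|u_0\|. \tag{11}$$

*Step 3: the degrees of freedom.* Suppose $T>0$. Then $G(\widehat v)=2s+o(1)$. Convexity gives $\langle\nabla G(\widehat v),\widehat v_1\rangle\ge s/2$, so $c\le\|\nabla G(\widehat v)\|\le C$.

On the row space, $G$ is the Gaussian convolution of a norm. Its Hessian there is positive definite, because each second directional derivative of a norm is a nonzero nonnegative measure. By compactness, its eigenvalues lie in $[c,C]$ for the present range of $A$ and $\widehat v_1$.

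The operator in (2) is
$$B=\frac{\sqrt T}{\sigma}\cdot\frac{P\,\nabla^2\widetilde G(\widehat v)\,P}{\|\nabla\widetilde G(\widehat v)\|}.$$
Let $B_0$ be the same expression with $G$ in place of $\widetilde G$, including in the definition of $P$. Then $\|B-B_0\|_1=o(1)$. The operator $B_0$ has exactly $q-1$ nonzero eigenvalues, each at least $c\sqrt T/\sigma$.

By the resolvent identity, $B\mapsto\operatorname{tr}[B(I+B)^{-1}]$ is 1-Lipschitz in trace norm on positive operators. Therefore
$$q-C\sigma/\sqrt T-o(1)\le\operatorname{df}\le q+o(1). \tag{12}$$

*Step 4: the decision.* If $T\le1/3$, the chi-squared comparison never excludes $\theta$, and $T<c_\alpha$. If $T>1/3$, then by (12) its critical value is $c_\alpha+O(\sigma)+o(1)$.

Finally, $\|y\|\le s\|u_0\|$. By (9) and (10), all points of $\mathcal E_m(c_\alpha)$ pass Step 1 of Algorithm 1 when $\sigma$ is small. For sufficiently small $\sigma_0$, both inclusions now follow from (10) and (11). ∎

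### A.6 Proof of Theorem 2.7

*Part 1.* Every included $\theta$ satisfies
$$\operatorname{dist}(\mu_\star,K_\theta)\le\|\widehat\mu-\mu_\star\|+\frac{s}{\sigma\sqrt m}.$$
Both $m\,\mathbb E\|\widehat\mu-\mu_\star\|^2$ and $\mathbb Es^2$ are at most $\operatorname{tr}\Sigma$. Apply Markov's inequality to each.

*Part 2.* We show that, for small $\delta$, each $\theta\in\Theta(\delta)$ is exactly optimal for some target $(1+g)P_\star$ with $\|g\|_\infty\le C\delta$.

Let $\mathcal T_\theta$ be the range of the derivative of $\theta\mapsto\mu_\theta$, and let $P_\theta^{\mathcal T}$ project onto it. By Assumption 2.6 and compactness, this map is bi-Lipschitz on $\Theta$. Taylor's theorem then gives $\kappa\ge1$ such that
$$\operatorname{dist}(\mu_{\theta'}-\mu_\theta,\mathcal T_\theta)\le\kappa\|\mu_{\theta'}-\mu_\theta\|^2\qquad(\theta,\theta'\in\Theta). \tag{13}$$

Let $\mathcal H_0$ be the closure of $\{\mathbb E_{P_\star}[g\Phi]:g\text{ bounded},\ \mathbb E_{P_\star}g=0\}$. A function in $\mathcal H$ orthogonal to $\mathcal H_0$ is $P_\star$-almost surely constant. By continuity, it is constant on the support of $P_\star$. The support condition thus puts every $\mu_\theta-\mu_\star$, and hence every $\mathcal T_\theta$, inside $\mathcal H_0$.

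The vectors $\mu_\theta-\mu_\star$ and the unit vectors of the spaces $\mathcal T_\theta$, for $\theta\in\Theta$, form a compact set. Choose a finite-dimensional space $E$ of vectors $\mathbb E_{P_\star}[g\Phi]$ that approximates all of them within $1/(12\kappa)$. Let $P_E$ project onto $E$. Then:

- every $e\in E$ equals $\mathbb E_{P_\star}[g\Phi]$ for some centered $g$ with $\|g\|_\infty\le C\|e\|$;
- $P_\theta^{\mathcal T}P_E$ is invertible on $\mathcal T_\theta$, with inverse of norm at most $2$.

Take $\nu\in K_\theta$ with $\|\nu-\mu_\star\|\le\delta$, and suppose $\lambda=12\kappa\delta\le1$. Define
$$\nu'=(1-\lambda)\nu+\lambda\mu_\theta,\qquad e_1=\lambda P_E(\mu_\theta-\mu_\star),\qquad a=\nu'-\mu_\star-e_1.$$
Then $\|a\|\le2\delta$. Choose $e_2\in E$ with $P_\theta^{\mathcal T}e_2=P_\theta^{\mathcal T}a$ and $\|e_2\|\le4\delta$. The vector $w=e_2-a$ is orthogonal to $\mathcal T_\theta$ and has norm at most $6\delta$.

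Put $\nu''=\mu_\star+e_1+e_2=\nu'+w$. For any $\theta'\in\Theta$, write $\Delta=\mu_{\theta'}-\mu_\theta$. Score differences are affine in the target embedding, so (13) gives
$$\|\nu''-\mu_{\theta'}\|^2-\|\nu''-\mu_\theta\|^2\ge\lambda\|\Delta\|^2-2\langle w,\Delta\rangle\ge(\lambda-12\kappa\delta)\|\Delta\|^2=0.$$
Hence $\nu''\in K_\theta$. Since $e_1+e_2\in E$ has norm at most $C\delta$, the point $\nu''$ is the embedding of a law $Q=(1+g)P_\star$ with $\|g\|_\infty\le C\delta$.

Now take $\delta=c/\sqrt m$. For large $m$ we have $\|g\|_\infty\le1/2$, so $\Pr_Q(\theta\in\mathcal C_m)\ge1-\alpha-o(1)$, uniformly in $\theta\in\Theta(\delta)$. The chi-squared divergence bound gives
$$\operatorname{TV}(Q^{\otimes m},P_\star^{\otimes m})\le\tfrac12\sqrt{(1+C^2c^2/m)^m-1}\le\tfrac12\sqrt{e^{C^2c^2}-1}.$$
For sufficiently small $c$, this is at most $\varepsilon$. ∎
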